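# Percolation Bounds for Sensitivity Analysis in Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the effect of a treatment $T$ can be recovered in an arbitrary causal graph with unobserved confounders. Each observed variable $j$ has a sensitivity parameter $\varepsilon_j\in[0,1]$ that limits its dependence on the confounders. Keep each variable independently with probability $\varepsilon_j$, and let $\pi$ be the probability that a bidirected path of kept variables joins $T$ to one of its children. We prove that, with $n$ observed variables, the worst-case squared Hellinger diameter of the identified set lies between constant multiples of $\pi$ and $n\pi$. Both ends are attained, and $n$ can be replaced by a conditional mean cluster size. On a fixed graph the diameter therefore has the order of the largest product of sensitivity parameters along such a path. On lattices and random regular graphs there is a phase transition exactly at the percolation threshold. We also give an explicit formula that interpolates between back-door and front-door adjustment, and show that its bias has optimal order when the only exclusion restrictions concern the treatment.

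## 1. Introduction

There are two standard responses to unobserved confounding. Identification theory uses the structure of a causal graph and returns a yes or a no. For a single treatment $T$, Tian & Pearl (2002) showed that the interventional distribution of the other variables is identified exactly when no bidirected path joins $T$ to one of its children. Sensitivity analysis uses the strength of the confounding and returns an interval. In the graph $T\to Y$, $T\leftarrow U\to Y$, Assaad et al. (2021) used Hölder's inequality to bound the bias of $E[Y|T=t]$ by the product of a treatment sensitivity parameter and an outcome sensitivity parameter. They asked how the tightness of such bounds can be characterized.

Their product vanishes when either edge out of $U$ is removed, which is when the effect becomes identified. We look for the quantity that plays this role in every graph. It should bound the error of the best estimator from above and from below. We make the following contributions:

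1. We show that this quantity is a percolation probability. The result needs no sparsity of the graph, no smallness of the sensitivity parameters, and no restriction on the state spaces of the confounders (Theorem 1).
2. We deduce an exact product rule for every fixed graph (Corollaries 1 and 2).
3. We give an explicit adjustment formula with a bias bound. No other formula has smaller worst-case order when the only exclusion restrictions concern the treatment (Theorem 2).
4. We locate the exact strength of confounding at which approximate identification breaks down in large lattices and random regular graphs (Corollary 3).

## 2. Methods

### 2.1 Basic setup

Let $V_1,\dots,V_n$ be finite-valued observed variables, listed in a topological order of a known causal graph. We identify variables with their indices. The treatment is $T=V_\tau\in\{0,1\}$, its set of children is $\mathrm{ch}$, and $V$ denotes all the other observed variables.

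The unobserved confounders $U=(U_e)$ are independent root variables on arbitrary spaces, each with any number of children. Variable $j$ has observed parents $\mathrm{pa}_j$, unobserved parents $\partial j$, and mechanism $f_j(v_j|\mathrm{pa}_j,u)$, which depends on $u$ only through $u_{\partial j}$. The *confounding graph* $\mathcal H$ joins two observed variables if they share an unobserved parent. Its paths are the bidirected paths.

We define the *sensitivity parameter* $B_j$ of variable $j$ by

$$
r_j(v_j,\mathrm{pa}_j)\triangleq 1-\frac{\inf_u f_j(v_j|\mathrm{pa}_j,u)}{\sup_u f_j(v_j|\mathrm{pa}_j,u)},\qquad
B_j\triangleq\sup_{\mathrm{pa}_j,u}\ \sum_{v_j}f_j(v_j|\mathrm{pa}_j,u)\,r_j(v_j,\mathrm{pa}_j),
$$

with $0/0=1$. It has three simple interpretations.

- If $V_j$ is binary and $\delta_j$ is the largest change in $\Pr(V_j=1|\mathrm{pa}_j,u)$ that $u$ can cause, then $\delta_j\le B_j\le2\delta_j$.
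- If $u$ changes each probability by at most a factor $\Gamma$, then $B_j\le1-1/\Gamma$.
- If $V_j$ takes a default value with a probability $1-\varepsilon$ that does not depend on $u$, then $B_j\le\varepsilon$.

We fix $\varepsilon\in[0,1]^n$ and $\Lambda\ge3$, and make two assumptions.

**Assumption 1 (Bounded sensitivity).** $B_j\le\varepsilon_j$ for all $j$.

**Assumption 2 (Positivity).** $f_T(1|\mathrm{pa}_T,u)\ge1/\Lambda$ always. Switching the value of $T$ changes each $f_c(v_c|\mathrm{pa}_c,u)$, $c\in\mathrm{ch}$, by at most a factor $\lambda_c\ge 1$, where $\prod_c\lambda_c\le\Lambda$.

Taking $\varepsilon_j=1$ leaves the confounding of variable $j$ unrestricted. Throughout, $d\ge1$ bounds both the number of children and the number of unobserved parents of $T$.

Let $Q$ be the joint law of $(T,V(1))$, where $V(1)$ denotes the potential outcomes under $do(T=1)$. Its second marginal is $p(V|do(1))$. Call two models $A,B$ *equivalent* if both have the given graph, satisfy the assumptions, and induce the same observed distribution. Taking suprema over equivalent pairs on any finite alphabets, define

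$$
\Delta_{TV}\triangleq\sup TV\big[p^A(V|do(1)),\,p^B(V|do(1))\big],\qquad
\Delta_H\triangleq\sup\sum_{t,v}\Big(\sqrt{Q^A(t,v)}-\sqrt{Q^B(t,v)}\Big)^2 .
$$

Thus $\Delta_{TV}$ is the largest width of a sharp identification interval for $E[h(V)|do(1)]$ with $0\le h\le1$. Both quantities are minimax errors up to constants. Reporting any compatible model incurs at most $\Delta_{TV}$ and $\Delta_H$. By the triangle inequality, every function of the observed distribution incurs at least $\Delta_{TV}/2$ and $\Delta_H/4$ in the worst case.

### 2.2 Percolation bounds on the identified set

Under the law $\mathbf P_\varepsilon$, each vertex $j$ of $\mathcal H$ is independently *open* with probability $\varepsilon_j$. Write $j\sim k$ if a path of open vertices, endpoints included, joins $j$ and $k$. Let $\mathcal C=\{j:j\sim T\}$, and put

$$
\pi\triangleq\mathbf P_\varepsilon(\mathcal C\cap\mathrm{ch}\ne\emptyset),\qquad
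\pi^+\triangleq\sum_{i>\tau}\mathbf P_\varepsilon(i\in\mathcal C,\ \mathcal C\cap\mathrm{ch}\ne\emptyset).
$$

So $\pi$ is the probability that the Tian–Pearl criterion fails once the closed variables are cut off from their confounders. Our main result follows.

**Theorem 1.** *For every causal graph and every $\varepsilon\in[0,1]^n$,*

$$
\frac{\pi}{16d^2}\ \le\ \Delta_H\ \le\ 8\Lambda^7d\,\pi^+,
\qquad\qquad
\frac{\pi}{8d^2}\ \le\ \Delta_{TV}\ \le\ \sqrt{\Delta_H}.
$$

Proofs are in the Supplementary Material.

The ratio $\pi^+/\pi$ is the mean number of post-treatment variables in $\mathcal C$, given that $\mathcal C$ contains a child. It lies between $1$ and $n-\tau$. Section 4.2 gives graphs with $\Delta_H\ge n\pi/60$, so this factor cannot be removed.

The idea behind the upper bound is as follows. A post-treatment variable $V_i$ that is not a child of $T$ can depend on $T$, given its past, in two ways. A bidirected path to $T$ makes it informative about the treatment that was *selected*. A bidirected path to a child makes it informative about the treatment that was *received*. The data show only the combination, so the ambiguity at step $i$ is at most the smaller of the two contributions. Its square is at most their product, and the two paths together join $T$ to a child.

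### 2.3 Special cases

If every $\varepsilon_j=1$, then $\pi\in\{0,1\}$, and Theorem 1 reduces to the Tian–Pearl criterion under Assumption 2. For general $\varepsilon$, let $w(\gamma)=\prod_{j\in\gamma}\varepsilon_j$. Let $w^*$ be the maximum of $w(\gamma)$ over bidirected paths $\gamma$ from $T$ to a child, with $w^*=0$ if there are none.

**Corollary 1 (Product rule).** *For a fixed graph and fixed $\Lambda$, $\Delta_H\asymp w^*$ uniformly over $\varepsilon\in[0,1]^n$.*

One shortest-path computation gives $w^*$. In the graph of Assaad et al. (2021) it equals $\varepsilon_T\varepsilon_Y$.

Often only one outcome $Y$ matters. We may then discard all variables other than $T$, $Y$ and their ancestors. Let $\Delta_H(Y)$ be defined like $\Delta_H$, using only the law of $(T,Y(1))$. In the next statement we also allow $T$ to have $K$ levels, with Assumption 2 imposed on every switch between levels.

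**Corollary 2 (A single outcome).** *Fix $\Lambda$, $K$ and a graph consisting of $T$, $Y$ and their ancestors. Suppose that $K\ge3$, or that $K=2$ and every other variable has a directed path to $Y$ avoiding $T$. Then $\Delta_H(Y)\asymp w^*$ uniformly in $\varepsilon$.*

### 2.4 Treatment effect bounds

We now give an explicit estimator. Write $j\sim_i k$ if an open path inside $\{1,\dots,i\}$ joins $j$ and $k$. For $i>\tau$, define

$$
\alpha_i\triangleq\mathbf P_\varepsilon(i\sim_iT),\qquad
\beta_i\triangleq\mathbf P_\varepsilon(i\sim_ic\text{ for some }c\in\mathrm{ch}),
$$

except that $\beta_i\triangleq1$ when $i\in\mathrm{ch}$. Set $t_i=1$ if $\alpha_i\le\beta_i$, and $t_i=0$ otherwise. With $p$ the observed distribution, define

$$
\hat p(v)\triangleq p(v,T=1)+p(v_{<\tau},T=0)\prod_{i>\tau}p(v_i\,|\,v_{<i},T=t_i). \tag{1}
$$

Conditional distributions given null events may be chosen arbitrarily. If every $t_i=1$, then (1) is back-door adjustment for the pre-treatment variables. Setting $t_i=0$ attributes the dependence of $V_i$ on $T$ to confounding, as the front-door formula does for the outcome.

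**Theorem 2.** *Let $W=\sum_{i>\tau}\min(\alpha_i,\beta_i)$.*

*(a) In every model satisfying Assumptions 1 and 2, $TV[\hat p,\ p(V|do(1))]\le\Lambda^3d\,W$.*

*(b) Suppose each variable other than $T$ is a parent of every later post-treatment variable. Then $\Delta_{TV}\ge cW$, where $c>0$ depends only on $n$ and $d$.*

For $0\le h\le1$, part (a) gives the interval $E_{\hat p}[h]\pm\Lambda^3dW$ for $E[h(V)|do(1)]$. If positivity also holds for $T=0$, subtracting the two intervals bounds the average treatment effect.

Part (b) covers an analyst who knows the temporal order, the confounding graph, and which variables the treatment affects directly. For such an analyst, (1) is minimax optimal in order for all $\varepsilon$.

### 2.5 Large graphs

In a large system the confounding graph is often connected. The effect is then not identified, however weak the confounding is. Theorem 1 says when this matters.

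**Corollary 3 (Phase transition).** *Let all $\varepsilon_j=\varepsilon\in(0,1)$, let each edge of $\mathcal H$ have its own confounder, and let $T$ have at least one child. Constants below do not depend on $n$.*

*(a) Let $\mathcal H$ be a finite subgraph of $\mathbb Z^k$, $k\ge2$, with all children at distance at least $\ell$ from $T$. Let $p_c$ be the site percolation threshold of $\mathbb Z^k$. If $\varepsilon<p_c$, then*

$$c\pi\le\Delta_H\le C\pi\log(e/\pi)\quad\text{and}\quad\pi\le Ce^{-c\ell}.$$

*If $\varepsilon>p_c$, then $\Delta_H,\Delta_{TV}\ge c$ whenever $\mathcal H$ is a sufficiently large box around $T$ and its children, with $c>0$ independent of $\ell$.*

*(b) Fix any directed graph on the observed variables, and let $\mathcal H$ be a uniformly random $D$-regular graph, $D\ge3$. As $n\to\infty$,*

$$
E[\Delta_H]=\begin{cases}\Theta(1/n),&(D-1)\varepsilon<1,\\ \Theta(1),&(D-1)\varepsilon>1.\end{cases}
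$$

## 3. Related Work

Sensitivity analysis goes back to Cornfield et al. (1959). Ding & VanderWeele (2016), Cinelli & Hazlett (2020) and Assaad et al. (2021) bound the bias of covariate adjustment by two strength parameters. Our $B_j$ is a worst case over $u$, so it is more demanding than the averaged treatment parameter of Assaad et al. Ding & Miratrix (2015) show that bias along a collider path is of higher order in linear models, and Glynn & Kashin (2018) compare the biases of the front-door and back-door formulas. Jiang et al. (2023) bound effects under a low-entropy confounder. For more general graphs, Zeitler & Silva (2022), Duarte et al. (2024) and Duarte (2026) compute bounds for a given distribution by linear or polynomial programming. Schulman & Srivastava (2016) and Gordon et al. (2021) relate the error from ignoring weak edges to the condition number of an identification formula. We know of no earlier result that determines the order of the optimal error in a general non-identified graph.

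Theorem 1 and Corollary 2 quantify the criteria of Tian & Pearl (2002) and Shpitser & Pearl (2009), and (1) extends the former's formula. Bhattacharyya et al. (2020) give sample complexity bounds when the Tian–Pearl criterion holds. Separating the selected from the received treatment is the node splitting of Richardson & Robins (2013). Our lower bounds build on the parity constructions used to prove non-identifiability (Shpitser & Pearl, 2006).

Bounding dependence by a connection probability is the idea of disagreement percolation (van den Berg & Maes, 1994) and information percolation (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). Our Lemma 1 is a version of the former. Its induction, and our use of erasures as the extremal case, follow Polyanskiy & Wu. Those results concern a single model without arrows between observations. Here the mechanisms respond to earlier observations, and two different latent explanations of the same data must be compared. Lemma 2 and inequality (6) handle these two points.

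## 4. Examples

### 4.1 A violated front-door criterion

Let $T\to M\to Y$, with one confounder of $(T,Y)$ and another of $(M,Y)$. Then $\alpha_M=0$, $\alpha_Y=\varepsilon_T\varepsilon_Y$ and $\beta_Y=\varepsilon_M\varepsilon_Y$. Formula (1) is the front-door formula if $\beta_Y<\alpha_Y$, and the unadjusted formula otherwise. Theorems 1 and 2 give

$$
\Delta_H\asymp\varepsilon_T\varepsilon_M\varepsilon_Y,\qquad
\Delta_{TV}\asymp\min(\varepsilon_T,\varepsilon_M)\,\varepsilon_Y .
$$

With $\varepsilon_T=\varepsilon_M$ and $\varepsilon_Y=1$ we get $\Delta_{TV}\asymp\sqrt\pi$. In the graph of Assaad et al. we instead get $\Delta_{TV}\asymp\varepsilon_T\varepsilon_Y=\pi$. So both exponents allowed for $\Delta_{TV}$ by Theorem 1 occur. In particular, the product rule fails in general for the bias of a mean, although it always holds for $\Delta_H$.

### 4.2 Graphs attaining the upper bound

Take the variables $T,X_1,\dots,X_m,M,Y_0,\dots,Y_m$, so that $n=2m+3$. Write $X_0=T$ and $X_{m+1}=M$, and code $T$ as $\pm1$. For $0\le k\le m$, a uniform unobserved sign $\sigma_k$ is a parent of $X_k$, $X_{k+1}$ and $Y_k$. The only child of $T$ is $M$, and each $Y_k$ has observed parents $X_1,\dots,X_m,M$. Set $\varepsilon_j=1/2$ for $X_1,\dots,X_m$ and $\varepsilon_j=1$ elsewhere. Then $\pi=2^{-m}$.

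We construct two models. Let $\zeta$ be a private sign with mean $1/3$. For $1\le j\le m$, the variable $X_j$ consists of a uniform colour in $\{a,b\}$ and a sign $s_j$. The variable $Y_k$ is zero unless the colours are $a$ for $j\le k$ and $b$ for $j>k$.

- In model $A$, $s_j=\sigma_{j-1}\sigma_j$ for colour $a$, and $s_j$ is a fresh fair sign for colour $b$. Also $T=\zeta\sigma_0$, and $M$ is a fresh fair sign. When nonzero, $Y_k=\sigma_k\prod_{j\le k}s_j$.
- In model $B$ the colours swap roles in the definition of $s_j$. Also $T$ is a fresh fair sign, and $M=\zeta\sigma_mT$. When nonzero, $Y_k=\sigma_kM\prod_{j>k}s_j$.

Both satisfy the assumptions. In both, $(T,X_1,\dots,X_m,M)$ is uniform and independent of $\zeta$, and a nonzero $Y_k$ equals $\zeta T$. So the models are equivalent.

Under $do(T=1)$, a nonzero $Y_k$ equals $\zeta$ times the selected treatment in $A$, and equals $\zeta$ in $B$. The event that $T=-1$ and some $Y_k\neq0$ has probability $(m+1)\pi/2$. Hence

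$$
\Delta_H\ge(m+1)\pi\big(\sqrt{2/3}-\sqrt{1/3}\big)^2\ge n\pi/60 .
$$

## 5. Conclusions

For a single treatment in any causal graph, the worst-case ambiguity left by unobserved confounding is governed by the probability that percolation joins the treatment to one of its children. The product form of two-parameter sensitivity bounds and the graphical identification criterion are both special cases.

Three questions remain open:

1. What replaces $\pi$ for several simultaneous treatments, or for the single-outcome queries with a binary treatment that Corollary 2 leaves out?
2. Our bounds are worst cases over observed distributions, and we have not optimized their constants. How much can they be sharpened at a given distribution?
3. How many samples are needed to estimate (1) below the percolation threshold?

## A. Supplementary Material

### A.1 Two percolation lemmas

For $x\in[0,1]^n$, let $\mathbf P_x$ denote percolation with parameters $x$, and let $\mathbf P^k_x$ be the same law with vertex $k$ forced open. Write $\mathrm{osc}(h)=\sup h-\inf h$ and $\partial S=\bigcup_{j\in S}\partial j$. Let $\mu$ be the law of $U$.

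**Lemma 1.** *For $j\le i$, let $\phi_j\ge0$ be a bounded function of $u_{\partial j}$ with $\inf\phi_j\ge(1-r_j)\sup\phi_j$, where $r_j\in[0,1]$. Assume $E_\mu\prod_{j\le i}\phi_j>0$. Let $\nu_l$ be the probability measure proportional to $\mu\prod_{j\le l}\phi_j$. If $K\subseteq\{1,\dots,i-1\}$ and $h$ is a bounded function of $u_{\partial K}$, then*

$$
|E_{\nu_i}h-E_{\nu_{i-1}}h|\le\mathrm{osc}(h)\sum_{k\in K}\mathbf P^k_r(i\sim_ik).
$$

*Proof.* Let $I$ be a set of confounders and $S\subseteq\{1,\dots,i-1\}$. Let $g(I,S)=1$ if $I$ meets $\partial K$. Otherwise, let $g(I,S)$ be the $\mathbf P_r$-probability that an open path in $S$ joins a child of $I$ to a child of $\partial K$.

Suppose that probability measures $\nu,\nu'$ have $\mu$-densities $\Phi(u_I)\prod_{j\in S}\phi_j$ and $\Phi'(u_I)\prod_{j\in S}\phi_j$, with $\Phi,\Phi'$ bounded and nonnegative. We claim that their marginals on $\partial K$ are within $g(I,S)$ in total variation.

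We use induction on $|S|$. The claim is trivial if $I$ meets $\partial K$, so assume it does not. If no $j\in S$ has a parent in $I$, the two marginals off $I$ coincide, because $\mu$ is a product measure.

Otherwise pick $j\in S$ with a parent in $I$. Let $\nu^{(0)}$ be obtained from $\nu$ by deleting the factor $\phi_j$ and renormalizing. Since $d\nu/d\nu^{(0)}=\phi_j/E_{\nu^{(0)}}\phi_j\ge1-r_j$, we can write

$$
\nu=(1-r_j)\,\nu^{(0)}+r_j\,\nu^{(1)} .
$$

Here $\nu^{(0)}$ has the required form for $(I,S\setminus j)$, and $\nu^{(1)}$ has it for $(I\cup\partial j,S\setminus j)$. Split $\nu'$ in the same way. By convexity and induction, the distance is at most

$$
(1-r_j)\,g(I,S\setminus j)+r_j\,g(I\cup\partial j,S\setminus j)=g(I,S).
$$

The equality comes from conditioning on the state of $j$. This proves the claim.

Now split $\nu_i=(1-r_i)\nu_{i-1}+r_i\nu^{(1)}$, and apply the claim to $\nu^{(1)}$ and $\nu_{i-1}$ with $I=\partial i$. The marginals of $\nu_i$ and $\nu_{i-1}$ on $\partial K$ are then within

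$$
r_i\,g(\partial i,\{1,\dots,i-1\})\le\sum_{k\in K}\mathbf P^k_r(i\sim_ik).
$$

Hölder's inequality with exponents $(1,\infty)$ finishes the proof. ∎

The parameters in Lemma 1 will depend on the data, and they will differ between the two models being compared. The next lemma replaces both sets of parameters by a single independent percolation, with no loss.

**Lemma 2.** *Let $x_j,y_j\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$, with $E[x_j|\mathcal F_{j-1}]\le\varepsilon_j$ and $E[y_j|\mathcal F_{j-1}]\le\varepsilon_j$. For increasing events $\mathcal A,\mathcal B\subseteq\{0,1\}^n$,*

$$
E\big[\mathbf P_x(\mathcal A)\,\mathbf P_y(\mathcal B)\big]\le\mathbf P_\varepsilon(\mathcal A\cap\mathcal B).
$$

*Proof.* Given $x,y$ and $k$, draw pairs $(\omega_j,\omega'_j)$ independently over $j$. For $j\le k$, let the two entries be independent Bernoulli variables with means $x_j$ and $y_j$. For $j>k$, let them be one common Bernoulli variable with mean $\varepsilon_j$. Let $M_k$ be the probability that $\omega\in\mathcal A$ and $\omega'\in\mathcal B$. Then $M_0=\mathbf P_\varepsilon(\mathcal A\cap\mathcal B)$ and $M_n=\mathbf P_x(\mathcal A)\mathbf P_y(\mathcal B)$.

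As the events are increasing, $1_{\mathcal A}(\omega)=a_0+\omega_ka_1$ and $1_{\mathcal B}(\omega')=b_0+\omega'_kb_1$, where $a_0,a_1,b_0,b_1\ge0$ do not involve coordinate $k$. Multiplying and averaging gives

$$
M_k=c_0+c_1x_k+c_2y_k+c_3x_ky_k,\qquad M_{k-1}=c_0+(c_1+c_2+c_3)\varepsilon_k,
$$

with the same nonnegative $\mathcal F_{k-1}$-measurable coefficients. Since $x_ky_k\le x_k$, we get $E[M_k|\mathcal F_{k-1}]\le M_{k-1}$. ∎

### A.2 Two likelihood ratios

Fix a model and a value $v$ of $V$. For $j\ne T$, let $f^t_j(u)$ be $f_j(v_j|\mathrm{pa}_j,u)$ with $T=t$ in $\mathrm{pa}_j$. Let $f_T^t(u)=f_T(t|\mathrm{pa}_T,u)$. Let $r_j^t$ be the corresponding values of $r_j$. For $i\ge\tau$, define

$$
p_i^t=E_\mu\prod_{j\le i}f_j^t=p(v_{\le i},T=t),\qquad
Z_i=E_\mu\Big[f_T^0\prod_{j\le i,\ j\ne T}f_j^1\Big].
$$

Then $Q(1,v)=p_n^1$ is observed, and $Q(0,v)=Z_n$ is the unknown part. Also $Z_\tau=p_\tau^0$. For $i>\tau$, summing $p_i^t$ or $Z_i$ over $v_i$ gives $p_{i-1}^t$ or $Z_{i-1}$.

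Assumption 2 gives $Z_i\le\Lambda p_i^1$ and $Z_i/\Lambda\le p_i^0\le\Lambda Z_i$. Where the denominators are positive, set

$$
L_i=Z_i/p_i^1,\qquad R_i=p_i^0/Z_i\in[1/\Lambda,\Lambda].
$$

Write $\delta L_i=L_i-L_{i-1}$ and $\delta R_i=R_i-R_{i-1}$. Let $r$ be the vector with entries $r_j^1$ for $j\neq T$ and $r_T^0$ at $T$. For $c\in\mathrm{ch}$, let $\rho_c=\min(1,r_c^0+r_c^1)$.

**Lemma 3.** *For $i>\tau$,*

$$
|\delta L_i|\le\Lambda^2\varepsilon_T\,\mathbf P_r^T(i\sim_iT), \tag{2}
$$

$$
|\delta R_i|\le\Lambda\sum_{c\in\mathrm{ch},\,c<i}\rho_c\,\mathbf P_r^c(i\sim_ic)\qquad\text{if }i\notin\mathrm{ch}. \tag{3}
$$

*Proof.* For (2), use Lemma 1 with $\phi_j=f_j^1$ for all $j$. Then $L_l=E_{\nu_l}h$ for $l=i-1,i$, where $h=1/f_T^1-1$. We have $\mathrm{osc}(f_T^1)=r_T^1\sup f_T^1\le\varepsilon_T$, so $\mathrm{osc}(h)\le\Lambda^2\varepsilon_T$. The parameter at $T$ plays no role, because $T$ is forced open.

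For (3), take $\phi_T=f_T^0$ instead. As $i$ is not a child, $R_l=E_{\nu_l}\prod_c\psi_c$ for $l=i-1,i$. The product is over children $c<i$, and $\psi_c=f_c^0/f_c^1$ with $0/0=1$.

Let $m_c=\sup\psi_c\le\lambda_c$. Then $\inf\psi_c/m_c\ge(1-r_c^0)(1-r_c^1)\ge1-\rho_c$. Hence $\psi_c=m_c(1-\rho_c+\rho_c\chi_c)$ for a function $\chi_c$ of $u_{\partial c}$ with values in $[0,1]$. Therefore

$$
\prod_c\psi_c=\Big(\prod_cm_c\Big)\,E_K\prod_{c\in K}\chi_c ,
$$

where $K$ contains each $c$ independently with probability $\rho_c$. Apply Lemma 1 to $\prod_{c\in K}\chi_c$, average over $K$, and use $\prod_c m_c\le\Lambda$. ∎

To average these bounds, reveal the variables in order, either under $Q$ or under the observed law. In the second case, consider indices $j>\tau$ only on the event $T=1$. The conditional law of each variable $j\ne T$ given the past is then a mixture over $u$ of the mechanisms $f_j^1$. By Assumption 1 and $f_c^1\le\Lambda f_c^0$,

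$$
E[r_j^1\,|\,\text{past}]\le\varepsilon_j,\qquad E[\rho_c\,|\,\text{past}]\le(1+\Lambda)\varepsilon_c\le2\Lambda\varepsilon_c. \tag{4}
$$

Under the observed law, (4) holds simultaneously for all models that induce that law.

### A.3 Proof of Theorem 1

**Upper bound.** Let $A,B$ be equivalent. They share $p_i^0$ and $p_i^1$. Both $Z_i^A$ and $Z_i^B$ have support $\{p_i^0>0\}$, on which $p_i^1>0$. All sums below are over this support. Define

$$
J_i=\sum_{v_{\le i}}p_i^0\,\frac{(Z_i^A-Z_i^B)^2}{Z_i^AZ_i^B}
=\sum_{v_{\le i}}\big(Z_i^AR_i^B+Z_i^BR_i^A-2p_i^0\big).
$$

Then $J_\tau=0$. Since $Q^A$ and $Q^B$ agree on $T=1$,

$$
\sum\big(\sqrt{Q^A}-\sqrt{Q^B}\big)^2\le\sum_v\frac{(Z_n^A-Z_n^B)^2}{Z_n^B}\le\Lambda J_n. \tag{5}
$$

The marginalization identities give

$$
J_i-J_{i-1}=\sum_{v_{\le i}}\big(Z_i^A\,\delta R_i^B+Z_i^B\,\delta R_i^A\big),
\qquad\sum_{v_i}Z_i^B\,\delta R_i^B=0 .
$$

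Let $\kappa=Z_{i-1}^A/Z_{i-1}^B=L_{i-1}^A/L_{i-1}^B$. It does not depend on $v_i$, and $\kappa\le\Lambda^2$. Thus

$$
\sum_{v_i}Z_i^A\,\delta R_i^B
=\sum_{v_i}(Z_i^A-\kappa Z_i^B)\,\delta R_i^B
=\sum_{v_i}p_i^1\,(\delta L_i^A-\kappa\,\delta L_i^B)\,\delta R_i^B .
$$

Adding the same identity with $A$ and $B$ exchanged yields

$$
J_i-J_{i-1}\le\Lambda^2\sum_{M,M'\in\{A,B\}}\ \sum_{v_{\le i}}p_i^1\,|\delta L_i^M|\,|\delta R_i^{M'}|. \tag{6}
$$

Fix $M,M'$, and suppose first that $i\notin\mathrm{ch}$. Let $x$ be the vector $r$ of model $M$, with $x_T=1$. For a child $c<i$, let $y^c$ be the vector $r$ of model $M'$, with $y^c_T=1$ and $y^c_c=\rho_c^{M'}/(2\Lambda)$. The event $i\sim_ic$ requires $c$ to be open. So Lemma 3 gives

$$
|\delta L_i^M|\,|\delta R_i^{M'}|\le2\Lambda^4\varepsilon_T\sum_{c}\mathbf P_x(i\sim_iT)\,\mathbf P_{y^c}(i\sim_ic).
$$

View $x$ and $y^c$ as random vectors under the observed law, setting their entries after $\tau$ to zero when $T=0$. By (4), Lemma 2 applies with $\varepsilon_T$ replaced by $1$. Hence

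$$
\begin{aligned}
\sum_{v_{\le i}}p_i^1|\delta L_i^M||\delta R_i^{M'}|
&\le2\Lambda^4\varepsilon_T\sum_c\mathbf P_\varepsilon^T(i\sim_iT,\ i\sim_ic)\\
&\le2\Lambda^4d\;\mathbf P_\varepsilon(i\in\mathcal C,\ \mathcal C\cap\mathrm{ch}\ne\emptyset).
\end{aligned}\tag{7}
$$

If $i\in\mathrm{ch}$, use $|\delta R_i^{M'}|\le\Lambda$, inequality (2), and Lemma 2 with $\mathcal B$ the sure event. The left side of (7) is then at most $\Lambda^3\mathbf P_\varepsilon(i\in\mathcal C)$, so the final bound in (7) still holds.

Summing (6) over $i>\tau$ gives $J_n\le8\Lambda^6d\,\pi^+$. Together with (5), this proves the upper bound on $\Delta_H$. The inequality $\Delta_{TV}\le\sqrt{\Delta_H}$ follows from Cauchy–Schwarz.

**Lower bounds.** Assume $\pi>0$. For $e\in\partial T$ and $c\in\mathrm{ch}$, let $\mathcal E_{e,c}$ be the event that an open path avoiding $T$ joins a child of $U_e$ to $c$. The path may consist of $c$ alone. If $\mathcal C$ contains a child, then $T$ is open and some $\mathcal E_{e,c}$ occurs. So we can fix $e,c$ such that $q=\mathbf P_\varepsilon(\mathcal E_{e,c})$ satisfies $\varepsilon_Tq\ge\pi/d^2$.

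Put $a=\varepsilon_T/4$. We define one model for each $s\in\{+1,-1\}$. The confounders are independent signs $\sigma$, all uniform except $\sigma_e$.

- The treatment depends only on $\sigma_e$, with $\Pr(\sigma_e=s,T=0)=a$ and $\Pr(\sigma_e=+1,T=1)=\Pr(\sigma_e=-1,T=1)=(1-a)/2$.
- Each $j\notin\{T,c\}$ outputs $\bot$ with probability $1-\varepsilon_j$. Otherwise it outputs the unordered pair $\{\sigma_{\partial j},-\sigma_{\partial j}\}$.
- The child $c$ outputs $\bot$ with probability $1-\varepsilon_c$. Otherwise it outputs $\zeta\sigma_{\partial c}$ if $T=1$ and $s\zeta\sigma_{\partial c}$ if $T=0$. Here $\zeta$ is a private sign with $\Pr(\zeta=1)=3/4$.

For $j\ne T$ we have $r_j(\bot)=0$, so $B_j\le\varepsilon_j$. The probability $f_T(0|\sigma_e)$ is either $0$ or $2a/(1+a)$. Hence $B_T\le4a=\varepsilon_T$ and $f_T(1|\sigma_e)\ge1/2$. Assumption 2 holds with $\lambda_c=3$, and with $\lambda_{c'}=1$ for the other children.

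Given $T=1$, the signs are uniform and the two models have the same mechanisms. Given $T=0$, the substitution $\sigma\mapsto s\sigma$ turns model $s$ into model $+1$. So the models are equivalent.

Now intervene with $T=1$, and call $j\neq T$ open if its output is not $\bot$. These states are independent of $(\sigma,T,\zeta)$ and follow $\mathbf P_\varepsilon$. On $\mathcal E_{e,c}$, the output of $c$ and the relative signs along an open path determine $\zeta\sigma_e$. Let $F(V)$ be this value on $\mathcal E_{e,c}$, and $0$ elsewhere.

Since $E\zeta=1/2$ and $E\sigma_e=sa$, we have $E[F|do(1)]=saq/2$. As $|F|\le1$,

$$
\Delta_{TV}\ge aq/2\ge\pi/(8d^2).
$$

Under $Q$, the events $\{T=0,F=s\}$ and $\{T=0,F=-s\}$ have probabilities $3aq/4$ and $aq/4$. By data processing,

$$
\Delta_H\ge2aq\big(\sqrt3/2-1/2\big)^2\ge aq/4\ge\pi/(16d^2).\qquad∎
$$

### A.4 Proof of Theorem 2

**(a)** Let $\hat q_i=p(v_i|v_{<i},T=t_i)$, $\hat Z_\tau=Z_\tau$ and $\hat Z_i=\hat Z_{i-1}\hat q_i$. Then $\hat p-p(\cdot|do(1))=\hat Z_n-Z_n$. Since

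$$
Z_i-\hat Z_i=(Z_i-Z_{i-1}\hat q_i)+(Z_{i-1}-\hat Z_{i-1})\hat q_i,
$$

we have $2\,TV[\hat p,p(V|do(1))]\le\sum_{i>\tau}D_i$, where $D_i=\sum_{v_{\le i}}|Z_i-Z_{i-1}\hat q_i|$.

If $t_i=1$, then $D_i=\sum p_i^1|\delta L_i|$. Inequalities (2) and (4), and Lemma 2 under the observed law with $T$ forced open, give $D_i\le\Lambda^2\alpha_i$.

If $t_i=0$, then $i$ is not a child, and

$$
D_i=\sum Z_i|\delta R_i|/R_{i-1}\le\Lambda\sum Z_i|\delta R_i| .
$$

Use (3), and apply Lemma 2 under $Q$ for each child $c<i$. Take $y_c=\rho_c/(2\Lambda)$, $y_T=r_T(T,\mathrm{pa}_T)$, and $y_j=r_j^1$ otherwise. The entry $y_T$ has conditional mean at most $\varepsilon_T$ and equals $r_T^0$ when $T=0$. We obtain

$$
D_i\le2\Lambda^3\sum_c\mathbf P_\varepsilon(i\sim_ic)\le2\Lambda^3d\,\beta_i .
$$

In both cases $D_i\le2\Lambda^3d\min(\alpha_i,\beta_i)$, which proves (a).

**(b)** It suffices to bound each nonzero $\min(\alpha_i,\beta_i)$ by a multiple of $\Delta_{TV}$. If $i\in\mathrm{ch}$, then $\alpha_i\le\pi$ and Theorem 1 applies.

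Otherwise, let $\gamma$ and $\gamma'$ be paths of maximal weight in $\{1,\dots,i\}$, from $T$ to $i$ and from a child $c$ to $i$ respectively. A union bound gives $\min(\alpha_i,\beta_i)\le C_n\min(w(\gamma),w(\gamma'))$. If $T\in\gamma'$, then $w(\gamma')\le\pi$ and Theorem 1 applies again. So assume $T\notin\gamma'$.

Give every edge of $\gamma$, and separately every edge of $\gamma'$, an independent uniform sign, stored in a confounder that creates the edge. Let $\sigma$ and $\sigma'$ be the signs of the two edges ending at $i$. Put $\theta_j=\varepsilon_j/4$, and define the mechanisms as follows.

- Each $j\in\gamma\setminus i$ outputs a sign $X_j$ whose conditional mean is $\theta_j$ times the product of its incident signs in $\gamma$. The sign $X_T$ is the treatment, with $+1$ for $T=1$.
- Each $j\in\gamma'\setminus i$ outputs a sign $X_j'$ defined likewise from $\gamma'$. The mean of $X_c'$ is also multiplied by the received treatment $t=\pm1$.
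- A vertex on both paths outputs both signs, with independent noise. Variables on neither path are constant.

On each path, the map from edge signs to the products at the vertices other than $i$ is a bijection. So $(X,X')$ is uniform, with or without intervention, and

$$
E[\sigma|X,X']=\prod_{j\in\gamma\setminus i}\theta_jX_j,\qquad
E[\sigma'|X,X']=t\prod_{j\in\gamma'\setminus i}\theta_jX_j'.
$$

In model $A$, let $V_i$ be a sign with mean $a\sigma\prod_{j\in\gamma\setminus\{T,i\}}X_j$. In model $B$, let it have mean $b\sigma'\prod_{j\in\gamma'\setminus i}X_j'$. The hypothesis on parents permits both mechanisms.

Choose $a,b\in[0,\theta_i]$ so that $E[V_i|X,X']$ equals $mX_T$ in $A$ and $mt$ in $B$, where

$$
m=\min\Big(\prod_{j\in\gamma}\theta_j,\ \prod_{j\in\gamma'}\theta_j\Big)\ge4^{-n}\min(w(\gamma),w(\gamma')).
$$

We have $B_j\le1-\big(\frac{1-\theta_j}{1+\theta_j}\big)^2\le\varepsilon_j$, $f_T\ge3/8$ and $\lambda_c\le5/3$. Without intervention $t=X_T$, so the models are equivalent. Under $do(T=1)$, the mean of $V_i$ is $0$ in $A$ and $m$ in $B$. Hence $\Delta_{TV}\ge m/2$. ∎

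### A.5 Proofs of the corollaries

**Corollary 1.** If there are $N$ bidirected paths from $T$ to its children, then $w^*\le\pi\le\pi^+\le nNw^*$. Apply Theorem 1. ∎

**Corollary 2.** For the upper bound, repeat Section A.3 with each level $t\ne1$ in place of $0$. The only change is in (2), where $h=f_T^t/f_T^1$ now has $\mathrm{osc}(h)\le2\Lambda^2\varepsilon_T$. Summing over levels and using data processing gives $\Delta_H(Y)\le16K\Lambda^7d\,\pi^+$.

For the lower bound, let each variable other than $T$ append to its output a copy of its parents other than $T$. This changes neither $B_j$ nor $\lambda_c$. For $K=2$, the outcome $Y$ then records all of $V$, and the construction in Section A.3 applies.

For $K\ge3$, label three levels of $T$ by $1$, $+$ and $-$. Take a path of weight $w^*$ from $T$ to a child $c$. Give its edges independent uniform signs, of which $\sigma$ is the first and $\sigma'$ the last.

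Each interior vertex $j$ outputs the product of its two edge signs with probability $\varepsilon_j$, and $\bot$ otherwise. Through the copies, each such output reaches $Y$ or is available to $T$. Let $S$ be the set of interior vertices whose outputs do not reach $Y$. In model $s=\pm1$:

- If no output in $S$ is $\bot$, then with probability $\varepsilon_T/2$ the treatment takes the level $+$ or $-$ given by $s\sigma$ times the product of these outputs. In all other cases it takes level $1$.
- With probability $\varepsilon_c$, the child outputs $\zeta\sigma'$ if it receives level $1$ and $s\zeta\sigma'$ otherwise, with $\zeta$ as in Section A.3. With the remaining probability it outputs $\bot$. Its output reaches $Y$.

Variables off the path only pass on copies. Both assumptions hold. The two models agree when $T$ takes level $1$, and otherwise they are related by flipping every edge sign. So they are equivalent.

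Under $Q$, with probability $w^*/2$, the treatment is $+$ or $-$ and no output on the path is $\bot$. This event is determined by $(T,Y(1))$. On it, the product of $T$ and the path outputs recorded in $Y(1)$ equals $s\zeta$. Hence $\Delta_H(Y)\ge(2-\sqrt3)\,w^*/2$. ∎

**Corollary 3.** (a) For $\varepsilon<p_c$, site percolation on $\mathbb Z^k$ satisfies $\mathbf P_\varepsilon(|\mathcal C|>m)\le Ce^{-cm}$ (Antunović & Veselić, 2008). The same bound then holds on every subgraph. This gives $\pi\le Ce^{-c\ell}$ and, for every $m$,

$$
\pi^+\le m\pi+\sum_{l\ge m}\mathbf P_\varepsilon(|\mathcal C|>l).
$$

Take $m$ to be a large multiple of $\log(e/\pi)$ and apply Theorem 1.

For $\varepsilon>p_c$, each vertex lies in an infinite open cluster with probability $\vartheta>0$, and that cluster is almost surely unique (Burton & Keane, 1989). By Harris's inequality, any two vertices are joined with probability at least $\vartheta^2$. So $\pi\ge\vartheta^2/2$ in a large enough box, and Theorem 1 applies.

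(b) Suppose $(D-1)\varepsilon<1$. Then $|\mathcal C|$ is dominated by the total size of a subcritical branching process, so $E|\mathcal C|^2=O(1)$. The law of $\mathcal H$ is invariant under relabelling. Therefore

$$
E\pi^+\le\sum_{c\in\mathrm{ch}}E\big[|\mathcal C|\,1\{c\in\mathcal C\}\big]\le\frac{d\,E|\mathcal C|^2}{n-1},
\qquad E\pi\ge\frac{D\varepsilon^2}{n-1}.
$$

If $(D-1)\varepsilon>1$, there is an $\eta>0$ such that, with probability tending to one, some open component has at least $\eta n$ vertices (Janson, 2009). By the same symmetry, $E\pi\ge\eta^2-o(1)$. Theorem 1 and the trivial bound $\Delta_H\le2$ give both claims. ∎
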